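# Exact Sparse Spectral Clustering Is ∃ℝ-Complete with Two Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse spectral clustering adds the entrywise $\ell_1$ norm of $UU^\top$ to the spectral clustering objective and minimizes over matrices $U$ with $k$ orthonormal columns. It is a continuous substitute for a graph partitioning problem in NP. We show that the substitute is harder than the original, unless NP equals the class ∃ℝ of the existential theory of the reals. For every fixed $k\ge2$ and every fixed rational $\beta>0$, the exact model with penalty $\beta/n$ is ∃ℝ-complete on connected, regular, unweighted graphs with $n$ vertices. It belongs to NP if $k=1$, or if the penalty is moved from $UU^\top$ to $U$. Deciding whether its convex relaxation is tight is also ∃ℝ-hard, and its set of optimal projections can be homeomorphic to any finite simplicial complex. The hardness extends to the cluster labels, even when every optimal embedding is an almost perfect picture of one of two given bisections.

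## 1 Introduction

Spectral clustering embeds the vertices of a graph as the rows of a matrix $U$ of Laplacian eigenvectors and then groups the rows [NJW02]. For perfectly separated clusters, $UU^\top$ is block diagonal. Sparse spectral clustering (SSC) encourages this structure by penalizing $\|UU^\top\|_1$. The first algorithms relaxed the orthogonality constraint [LYL16] or smoothed the penalty [Lu+18]. The manifold proximal linear method (ManPL) of [MPL19] keeps both exact. It extends the method ManPG [Che+20], which handles penalties such as $\|U\|_1$.

However, the guarantees for ManPL and its successors [Zhe+25] concern stationary points. In [MPL19], the $\ell_0$ model is set aside as NP-hard, and the complexity of the exact $\ell_1$ model is not examined. One expects it to be NP-hard too. A more basic question is whether it is *in* NP. A good normalized cut has a short certificate, namely the partition. Does a good SSC solution have one? And does the step from $\|U\|_1$ to $\|UU^\top\|_1$ change the difficulty of the problem, or only the form of the algorithm?

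**Our Contribution.** We determine the complexity of the exact model for every fixed $k\ge 2$.

- Exact SSC is ∃ℝ-complete, that is, polynomial-time equivalent to deciding whether an arbitrary polynomial system has a real solution. Deciding tightness of its convex relaxation is ∃ℝ-hard (Theorem 4.1).
- The case $k=1$ and the model with penalty $\|U\|_1$ are in NP (Proposition 3.1).
- Every nonempty compact set defined by rational polynomial equations and weak inequalities occurs as the solution set, up to homeomorphism (Theorem 4.2).
- Computing just the cluster labels of a global minimizer is ∃ℝ-hard (Theorem 5.1).

The mechanism is that sparsity performs arithmetic. If two rows of $U$ are proportional to $(1,y)$ and $(1,-y')$, the corresponding entry of $UU^\top$ vanishes exactly when $yy'=1$. The penalty therefore supplies inversions, and a multiple eigenvalue supplies linear equations.

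**Organization.** Section 2 reviews the models and earlier hardness results. Section 3 states the decision problem. Section 4 gives the reduction, and Section 5 applies it to cluster labels. Cited tools are collected in Appendix A and proofs in Appendix B.

## 2 Existing Results

Let $L$ be a normalized Laplacian and $\|P\|_1=\sum_{ij}|P_{ij}|$. The exact model and its convex relaxation [LYL16] are

$$\min\ \langle L,P\rangle+\lambda\|P\|_1\quad\text{s.t. } P=UU^\top,\ U\in\mathbb R^{n\times k},\ U^\top U=I_k, \tag{2.1}$$

$$\min\ \langle L,P\rangle+\lambda\|P\|_1\quad\text{s.t. } 0\preceq P\preceq I,\ \operatorname{Tr}P=k. \tag{2.2}$$

Up to an additive constant, (2.1) is the one-kernel case of the multiple kernel model of [MPL19].

The class ∃ℝ consists of the problems reducible in polynomial time to real feasibility of polynomial equations and inequalities. One has NP ⊆ ∃ℝ ⊆ PSPACE, and the first inclusion is generally believed to be strict; see [SCM24]. The closest earlier work is of two kinds.

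1. *NP-hardness on matrix manifolds.* Quadratic programs, and linear programs with linear constraints, are NP-hard on Grassmann and Stiefel manifolds [LLY24; LLT25]. Recent refinements treat eigengap conditions [Tan+26] and the unbalanced Procrustes problem [Shu26]. These reductions start from problems in NP, so they give no obstruction to membership in NP.

2. *∃ℝ-hardness with side constraints.* Rank-constrained semidefinite optimization is ∃ℝ-complete [BCP22]. So is nonnegative Gram feasibility with affine constraints, already in rank two [Maj26]. There the reduction may prescribe affine constraints on the matrix entries.

Problem (2.1) has no side constraints, and all entries carry the same penalty. In our setting the reduction can choose only an unweighted graph.

We borrow several ideas. Encoding arithmetic by additions and inversions is due to Abrahamsen, Adamaszek and Miltzow [AAM22], and confining variables to tiny intervals follows [AM19]. Universality theorems, and the device of fixing the order of the variables in advance, go back to Mnëv [Mnë88] and Shor [Sho91]. Lemma 4.1 is the usual duality for (2.2), as in [Vu+13].

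## 3 The Exact Model on Regular Graphs

Fix an integer $k$ and a rational $\beta>0$, and set $\lambda=\beta/n$. At this scale the two terms of (2.1) are comparable, because the projection onto the indicator vectors of a partition has $\|P\|_1=n$. For a symmetric nonnegative $n\times n$ matrix $W$ with unit row sums, write

$$F(P)=\langle I-W,P\rangle+\frac{\beta}{n}\|P\|_1 .$$

For a $d$-regular graph with adjacency matrix $A$, we take $W=A/d$. Let $F^*$ and $F^*_{\rm cvx}$ be the optimal values of (2.1) and (2.2).

**Definition 3.1.** *The problem $\mathrm{SSC}(k,\beta)$ takes a connected regular simple graph and a rational $\theta$, and asks whether $F^*\le\theta$.*

Two neighbouring problems have short certificates, namely a sign pattern for $U$.

**Proposition 3.1.** *Given rational $L,\lambda,\theta$, deciding whether the optimal value is at most $\theta$ is in NP for (2.1) with $k=1$. The same holds, for every fixed $k$, for minimizing $\langle L,UU^\top\rangle+\lambda\|U\|_1$ subject to $U^\top U=I_k$.*

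From now on $k\ge2$. We write $J$ for an all-ones matrix, $\mathbf 1$ for an all-ones vector, $\circ$ for the entrywise product, and $\Pi_H$ for the orthogonal projection onto $H$.

## 4 Reduction from Polynomial Systems

The reduction has three parts. We first describe when a spectral lower bound on $F$ is attained. We then build a weight matrix for which attaining the bound means solving a given polynomial system. Finally, we replace the weights by a graph.

### 4.1 Dual Certificates

**Definition 4.1.** *A certificate for $(W,k,\beta)$ is a symmetric matrix $S$ with entries in $[-1,1]$ such that the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $N=W-(\beta/n)S$ satisfy $\mu_{k-1}>\mu_k>0$. Its value is $\theta=k-\sum_{i\le k}\mu_i$. A matrix $P$ obeys $S$ if $|P_{ij}|=S_{ij}P_{ij}$ for all $i,j$.*

Let $H$ be the span of the first $k-1$ eigenvectors of $N$, and let $E$ be the eigenspace of $\mu_k$. A *candidate* is a matrix $\Pi_H+gg^\top$ with $g\in E$ and $\|g\|=1$.

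**Lemma 4.1.** *We have $F^*\ge F^*_{\rm cvx}\ge\theta$. A rank-$k$ projection has $F=\theta$ if and only if it is a candidate that obeys $S$. Any convex combination of candidates that obeys $S$ also has $F=\theta$.*

### 4.2 Arithmetic with the Zeros of $UU^\top$

**Definition 4.2.** *A separable system in $x\in\mathbb R^\nu$ consists of equations*

$$e(x)=\alpha_0+\sum_j(\alpha_jx_j+\alpha_j'x_j^2)=0$$

*with integer coefficients, one of which is $x_1^2=1$, together with inequalities $x_j\ge0$ for $j\in\mathcal I$. It comes with an integer $R\ge4$ such that all solutions lie in $[-R,R]^\nu$. Its size $s$ is the number of variables plus the number of equations. A family of systems is bounded if $R$, the coefficients, and the number of terms per equation are $O(1)$.*

To *flatten* a polynomial system, give each intermediate sum and product its own variable, and write a product $z=xx'$ as $z'=x+x'$, $2z=z'^2-x^2-x'^2$. The resulting equations have the form above.

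Fix a separable system and rationals $\gamma\in[5/6,1)$ and $b\in(0,1/4]$. Put

$$u=1-\gamma^2,\qquad \tau=3\nu,\qquad \sigma=\frac{u^2}{15\tau},\qquad \delta=\frac{\sigma}{10R},$$

and let $c_t=1+t\sigma$ and $c_{-t}=1/c_t$ for $0\le t\le\tau$. Set $\ell_0=2\tau+1+|\mathcal I|$ and $\ell=3\ell_0$. We use vectors $y\in\mathbb R^\ell$ with four kinds of coordinates, each assigned a level.

| Kind | Number | Level |
|---|---|---|
| arithmetic, $y_t$ for $-\tau\le t\le\tau$ | $2\tau+1$ | $t$ |
| guard | one for each $j\in\mathcal I$ | $1/2$ |
| switch | $\ell_0$ | $-\tau-2$ |
| slack | $\ell_0$ | $\tau+1$ |

Define $T_{ij}=-\operatorname{sign}(\text{level}(i)+\text{level}(j))$. The zeros of $T$ are exactly the arithmetic pairs $(t,-t)$, including $(0,0)$.

Write $p_t=y_t/c_t$, $X_j=(p_{3j-2}-p_0)/\delta$ and $X_j'=(p_0-p_{3j})/\delta^2$. Let $By=0$ be the following homogeneous linear system.

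- **(L1)** For each $j$: $p_{3j-2}+p_{3j-1}=2p_0$ and $p_{-(3j-2)}+p_{-(3j-1)}=2p_{-3j}$.
- **(L2)** For each equation $e$: $\alpha_0p_0+\sum_j(\alpha_jX_j+\alpha_j'X_j')=0$.
- **(L3)** The guard of $j\in\mathcal I$ equals $p_{3j-2}$, each switch coordinate equals $\gamma X_1$, and the slack coordinates are all equal.

Let $m=2\ell$ and

$$S=\begin{bmatrix}J&T\\T&J\end{bmatrix},\qquad v=\mathbf 1-\frac bmS\mathbf 1=\begin{bmatrix}f\\f\end{bmatrix}.$$

The entries of $f$ lie in $[1-b,1]\subseteq[3/4,1]$. Choose a rational diagonal matrix $\Delta$, with diagonal entries in $(0,1]$, such that $C=\Delta B\operatorname{diag}(f)^{-1}$ has operator norm at most one. Define

$$K=\frac{I-C^\top C}{4m},\qquad W=\frac{vv^\top}{\mathbf 1^\top v}+\frac12\begin{bmatrix}K&-K\\-K&K\end{bmatrix}+\frac bmS. \tag{4.1}$$

**Lemma 4.2.** *(Core matrix) The matrix $W$ has unit row sums and entries at least $3/(16m)$. The matrix $S$ is a certificate for $(W,2,b)$, with rational $\mu_1\ge3/4$, $\mu_2=1/(4m)$, and*

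$$H=\operatorname{span}(v),\qquad E=\{(f\circ y,-f\circ y):By=0\}.$$

*For a bounded family and fixed $b,\gamma$, one can choose $\Delta$ in polynomial time so that $\|\Delta^{-1}\|$ and a common denominator of the entries of $W$ are $s^{O(1)}$.*

Suppose that $y$ satisfies

$$\sum_if_i^2y_i^2=\sum_if_i^2. \tag{4.2}$$

With $g=(f\circ y,-f\circ y)$, let $P_y=(vv^\top+gg^\top)/\|v\|^2$. This is a rank-two projection, and the candidates are the $P_y$ with $By=0$. The entries of $P_y$ are $f_if_j(1+y_iy_j)/\|v\|^2$ in the diagonal blocks and $f_if_j(1-y_iy_j)/\|v\|^2$ in the off-diagonal blocks. Hence $P_y$ obeys $S$ exactly when, for all $i,j$,

$$y_iy_j\ge-1,\qquad\text{and}\qquad y_iy_j\ \begin{cases}\le1&\text{if }T_{ij}=1,\\=1&\text{if }T_{ij}=0,\\\ge1&\text{if }T_{ij}=-1.\end{cases} \tag{4.3}$$

Let $\Omega=\{x\in[-R,R]^\nu: x_1=\pm1,\ x_j\ge0\text{ for }j\in\mathcal I\}$.

**Lemma 4.3.** *(Encoding) For each $x\in\Omega$ there is a vector $y(x)$ satisfying (4.2) and (4.3), with the following properties.*

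1. *We have $p_0=1$ and $p_{3j-2}=1+\delta x_j$ for every $j$.*
2. *All coordinates have absolute value in $[\gamma,1/\gamma]$. The switch coordinates have the sign of $x_1$, and all others are positive.*
3. *$F(P_{y(x)})-\theta\le\sum_e e(x)^2$.*

*Moreover, the rank-two projections with $F=\theta$ are exactly the $P_{y(x)}$ for which $x$ solves the system.*

### 4.3 From Weights to Graphs

The next lemma removes the restrictions on $k$ and $\beta$.

**Lemma 4.4.** *(Padding) Let $k\ge2$, let $\beta>0$ be rational, and take $b=1/4$ in (4.1). There is an explicit positive symmetric rational matrix $W'$ with unit row sums, and a certificate $S'$ for $(W',k,\beta)$ with rational value and $\mu_k\ge1/(8m)$, such that*

$$P\mapsto P\oplus\underbrace{J/m\oplus\dots\oplus J/m}_{k-2}\oplus\,0$$

*maps the old candidates onto the new ones. The image of $P$ obeys $S'$ if and only if $P$ obeys $S$. For fixed $k,\beta$, the dimension and common denominator grow by at most a polynomial factor.*

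**Lemma 4.5.** *(Removing weights) Let $W$ be any positive symmetric $m\times m$ matrix with unit row sums, entries in $\frac1D\mathbb Z$, and a certificate $S$. Let $q>\max(2D,2/\mu_k)$ be prime. There is an explicit connected regular simple graph on $n=mq^3$ vertices for which $S\otimes J$ is a certificate of the same value.*

*The map $P\mapsto P\otimes J/q^3$ preserves $F$ and maps the old candidates onto the new ones. The new matrix $N$ acts as the old one on $\mathbb R^m\otimes\mathbf 1$, and has norm at most $\mu_k/2$ on the orthogonal complement.*

These lemmas lead to the main results.

**Theorem 4.1.** *For every integer $k\ge2$ and rational $\beta>0$, the problem $\mathrm{SSC}(k,\beta)$ is ∃ℝ-complete. It remains ∃ℝ-hard under the promise that $\theta=F^*_{\rm cvx}$. In particular, deciding whether (2.1) and (2.2) have the same value is ∃ℝ-hard.*

**Theorem 4.2.** *Let $k\ge2$ and let $\beta>0$ be rational. Let $V$ be a nonempty compact set defined by finitely many polynomial equations and weak inequalities with rational coefficients. There are a connected regular simple graph and a rational affine map that sends the set of optimal $P$ in (2.1) homeomorphically onto $V$.*

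Every finite simplicial complex is such a set: take the points of a standard simplex at which the monomials of the non-faces vanish. So is $\{\alpha\}$, for every real algebraic number $\alpha$. Thus a unique optimal $UU^\top$ can have an entry that generates any prescribed real number field.

## 5 Application to Cluster Labels

A user of SSC wants labels, which are discrete, and might hope that they avoid the difficulty of exact real optimization. We show that they do not, even when the final grouping step is unambiguous.

In this section $k=2$ and $\beta\le1/4$. We apply Lemma 4.5 directly to (4.1), with $b=\beta$ and $q=s^{O(1)}$, and write $P(x)=P_{y(x)}\otimes J/q^3$. We need a stable form of Lemma 4.3.

**Lemma 5.1.** *(Stability) Consider a bounded family with $\mathcal I=\emptyset$. Suppose that, for some constant $\rho>0$, every $x$ with $\max_e|e(x)|\le\rho$ lies in $[-R,R]^\nu$. Then there is a constant $c$ with the following property. If a rank-two projection satisfies $F(P)\le\theta+\varepsilon$ with $\varepsilon\le s^{-c}$, then some $x\in\Omega$ satisfies*

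$$\|P-P(x)\|_F\le s^c\sqrt\varepsilon,\qquad \max_e|e(x)|\le s^c\sqrt\varepsilon .$$

Fix $\epsilon_0\in(0,1/2)$. We say that $UU^\top$ *displays* a bisection if all rows of $U$ are nonzero and the normalized rows have inner product within $\epsilon_0$ of $1$ on the same side, and within $\epsilon_0$ of $0$ on opposite sides. For small $\epsilon_0$, this is nearly the ideal block structure that motivates SSC.

**Theorem 5.1.** *Fix $k=2$, a rational $\beta\in(0,1/4]$ and $\epsilon_0\in(0,1/2)$. Given a connected regular simple graph and two bisections $\chi^+,\chi^-$ that differ on exactly one third of the vertices, it is ∃ℝ-hard to distinguish between:*

- *every global minimizer of (2.1) displays $\chi^+$;*
- *every global minimizer of (2.1) displays $\chi^-$.*

*On the hard instances of the first kind, some feasible point displays $\chi^-$ and has objective at most $F^*+2^{-2^{n^{c'}}}$, for a constant $c'>0$.*

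An optimal normalized cut can be computed in polynomial time with an NP oracle. By Theorem 5.1, the labels of exact SSC cannot, unless $\exists\mathbb R\subseteq\mathrm P^{\rm NP}$. The last assertion also shows that optimizing the objective to polynomially many digits does not determine the labels.

## 6 Conclusion

Unless NP = ∃ℝ, moving the $\ell_1$ penalty from $U$ to $UU^\top$ takes the problem out of NP as soon as there are two clusters. The difficulty affects the optimal value, the tightness of the convex relaxation, and the labels themselves.

These are worst-case results about global minimizers, so they are consistent with the stationarity guarantees for ManPL. Our graphs are specially constructed, and Theorem 5.1 relies on extremely small differences in the objective. We have not shown the same hardness for the nearest-neighbour Gaussian kernels used in [MPL19].

## A Preliminaries

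**Lemma A.1.** [AAM22] *The following problem, ETR-INV, is ∃ℝ-complete. Given equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$, decide whether they have a common solution with all variables in $[1/2,2]$.*

**Lemma A.2.** [GP05, Theorem 1.2] *Given a fixed number of integer polynomials of degree at most two, in any number of variables, one can compute in polynomial time a finite set meeting every connected component of their common real zero set. The points are given by real univariate representations.*

The signs of the coordinates of such points can be computed in polynomial time [BPR06, Chapter 10].

**Lemma A.3.** [JPT13, Theorem 1] *Let a compact connected set in $\mathbb R^p$, $p\ge2$, be defined by $r$ polynomial equations and weak inequalities, and let $G$ be a further polynomial. Suppose that all degrees are at most an even integer $d$, and all coefficients are integers of absolute value at most $H_0$, where $H_0\ge2p+2r$. If the minimum of $G$ on the set is nonzero, its absolute value is at least $(2^{4-p/2}H_0d^p)^{-p2^pd^p}$.*

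## B Proofs

### B.1 Membership in NP

*Proof of Proposition 3.1.* For a pattern $Z\in\{0,\pm1\}^{n\times k}$, let $\psi_Z(U)=\langle Z,U\rangle^2$ in the first problem and $\psi_Z(U)=\langle Z,U\rangle$ in the second. Let $V_Z$ be the set of pairs $(U,t)$, with $U$ zero outside the support of $Z$, such that

$$U^\top U=I_k,\qquad \langle L,UU^\top\rangle+\lambda\psi_Z(U)+t^2=\theta .$$

These are at most $k^2+1$ quadratic equations in the remaining variables. Given $Z$, the verifier samples $V_Z$ by Lemma A.2 and accepts if some sample has sign pattern $Z$. At such a point $\psi_Z$ equals the true penalty, so acceptance is correct.

Conversely, among feasible $U$ with objective at most $\theta$, choose one with the fewest nonzero entries, and let $Z$ be its pattern. Consider the closed subset of $V_Z$ on which all $Z_{ij}U_{ij}\ge0$. Its points have true objective at most $\theta$. By minimality, they satisfy $Z_{ij}U_{ij}>0$ whenever $Z_{ij}\ne0$. The subset is therefore also open in $V_Z$. Being nonempty, it contains a connected component, and hence a sample. □

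### B.2 Analysis of the Construction

*Proof of Lemma 4.1.* Let $\phi_i$ be orthonormal eigenvectors of $N$. For $P$ feasible in (2.2), the numbers $\pi_i=\phi_i^\top P\phi_i$ lie in $[0,1]$ and sum to $k$. Thus

$$F(P)-\theta=\sum_{i<k}(\mu_i-\mu_k)(1-\pi_i)+\sum_{i>k}(\mu_k-\mu_i)\pi_i+\frac\beta n\sum_{i,j}\big(|P_{ij}|-S_{ij}P_{ij}\big). \tag{B.1}$$

Every term is nonnegative. For a projection, the first two sums vanish exactly when $H\subseteq\operatorname{range}P\subseteq H\oplus E$, that is, when $P$ is a candidate. They are affine in $P$, so they also vanish on convex combinations of candidates. The third sum vanishes exactly when $P$ obeys $S$. □

*Proof of Lemma 4.2.* We have $W\mathbf 1=v+(b/m)S\mathbf 1=\mathbf 1$. Since $0\preceq K\preceq I/(4m)$,

$$W_{ij}\ge\frac9{16m}-\frac1{8m}-\frac1{4m}=\frac3{16m}.$$

The matrix $N$ is the sum of the first two terms in (4.1). On vectors $(z,z)$, it has the eigenvalue $\|v\|^2/\mathbf 1^\top v\ge3/4$ at $v$, and vanishes orthogonally to $v$. It sends $(z,-z)$ to $(Kz,-Kz)$. The kernel of $B$ contains the indicator of the slack coordinates, so $\ker C\ne0$. Hence the top eigenvalue of $K$ is $1/(4m)$, with eigenspace $\ker C$. This identifies $H$ and $E$.

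In a bounded family, each row of $B\operatorname{diag}(f)^{-1}$ has $O(1)$ nonzero entries, each a ratio of integers of magnitude $s^{O(1)}$. Multiply each row by the product of its denominators. This gives an integer matrix with entries $s^{O(1)}$. Divide it by one integer $Q=s^{O(1)}$ that exceeds its norm and all the row multipliers. This defines $\Delta$, with $\|\Delta^{-1}\|\le Q$, and $K$ has common denominator $4mQ^2$. The entries of $v$ have a common denominator $O(m)$, so the other two terms of (4.1) also have polynomially bounded common denominators. □

The following lemma supplies the slack coordinates.

**Lemma B.1.** *Suppose that $p_0=1$, that every $p_t$ lies in $[(1+\sigma/5)^{-1},1+\sigma/5]$, that the guards lie in $[1,1+\sigma/5]$, and that the switch coordinates are $\pm\gamma$. There is a unique common positive value $w$ of the slack coordinates for which (4.2) holds. With this value, all $|y_i|$ lie in $[\gamma,1/\gamma]$, and (4.3) holds except possibly for the equalities $y_ty_{-t}=1$.*

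*Proof.* For $-\tau\le t<\tau$ we have $c_{t+1}/c_t\ge1+\sigma/2\ge(1+\sigma/5)^2$. Since $c_tc_{-t}=1$, a product of two arithmetic coordinates is at least one when their levels have positive sum, and at most one when the sum is negative. The same estimate handles a guard paired with $y_t$ for $t\ne0$. A guard paired with $y_0$ or with a guard has product at least one.

Each of the $\ell_0$ arithmetic and guard coordinates satisfies

$$\max(y_i^2,y_i^{-2})\le(1+\tau\sigma)^3\le1+7\tau\sigma\le1+u^2/2 .$$

The vector $f$ is constant on the slack coordinates and takes its minimum $1-b$ on the switch coordinates. So (4.2) becomes

$$w^2=1+\kappa u+\kappa',\qquad \tfrac9{16}\le\kappa\le1,\qquad |\kappa'|\le\tfrac{16}9\cdot\tfrac{u^2}2\le u^2,$$

where $\kappa,\kappa'$ do not depend on $w$. Since $u\le11/36<3/8$,

$$1+u^2/2\le w^2\le1+u+u^2\le\gamma^{-2}.$$

Thus all arithmetic and guard coordinates lie in $[1/w,w]$, and $w\le1/\gamma$. A product involving a switch coordinate has absolute value at most one. A product of a slack coordinate with a non-switch coordinate is at least one. These are the remaining conditions in (4.3). □

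*Proof of Lemma 4.3.* For $x\in\Omega$ set

$$p_0=1,\quad p_{3j-2}=1+\delta x_j,\quad p_{3j-1}=1-\delta x_j,\quad p_{3j}=1-\delta^2x_j^2,\quad p_{-t}=1/p_t .$$

Define the guards and switches by (L3). Since $|\delta x_j|\le\sigma/10$, Lemma B.1 completes these values to a vector $y(x)$ satisfying (4.2), (4.3) and properties 1 and 2.

Equations (L1) follow from

$$\frac1{1+\xi}+\frac1{1-\xi}=\frac2{1-\xi^2}. \tag{B.2}$$

Equations (L3) hold by construction, and the left sides of (L2) are the numbers $e(x)$. Since $P_{y(x)}$ obeys $S$,

$$F(P_{y(x)})-\theta=\frac{\|\Delta By(x)\|^2}{4m\|f\|^2}\le\sum_ee(x)^2 .$$

This proves property 3 and shows that solutions attain $\theta$.

Conversely, by Lemma 4.1 a projection with $F=\theta$ is some $P_y$ with $By=0$, (4.2) and (4.3). The zeros of $T$ give $p_tp_{-t}=1$. In particular $p_0=\pm1$, and replacing $y$ by $-y$ if necessary, we may assume $p_0=1$. Put $x_j=X_j$. Then (L1) and (B.2) give $p_{3j}=1-\delta^2x_j^2$, so $X_j'=x_j^2$. By (L2), $x$ satisfies every equation.

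Pairing each guard with $y_0$ in (4.3) gives $x_j\ge0$ for $j\in\mathcal I$. So $x$ is a solution and lies in $\Omega$. Pairing the slack coordinates with $y_0$ shows that they are positive. Hence $y=y(x)$. □

*Proof of Lemma 4.4.* Let $r=\max(k+3,\lceil4\beta\rceil)$ and $m'=(r-k+1)m\ge4m$. Start from the $rm\times rm$ matrices

$$W\oplus J/m\oplus\dots\oplus J/m\oplus J/m',\qquad S\oplus J\oplus\dots\oplus J\oplus J,$$

with $k-2$ middle blocks of size $m$ and a last block of size $m'$. Let $\omega=1/(8r^2m^2)$. Fill the positions outside the blocks with $\omega$ in the first matrix and with $4m\omega<1$ in the second. Call the second matrix $S'$.

Restore the unit row sums of the first matrix by lowering its diagonal, and call the result $W_1$. The amount subtracted is constant on each block and at most $1/(8rm)$, so $W_1$ is positive.

The matrix $N_1=W_1-S'/(4m)$ is block diagonal. Up to these scalar shifts, its blocks are $N$, then $k-2$ copies of $\frac3{4m}J$, and finally $(\frac1{m'}-\frac1{4m})J\preceq0$. Its top $k-1$ eigenvectors are therefore $v$ and the indicators of the middle blocks. Its next eigenvalue is strictly smaller, is at least $1/(8m)$, and has eigenspace $E$. These eigenvalues are rational.

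Finally, put $\eta=4\beta/r\le1$ and $W'=(1-\eta)I+\eta W_1$. Then

$$W'-\frac\beta{rm}S'=(1-\eta)I+\eta N_1$$

has the same eigenspaces in the same order, and its $k$th eigenvalue is at least $1/(8m)$. This gives the stated candidates. The added entries of a candidate are zero, or positive at positions where $S'=1$, so they always obey $S'$. □

*Proof of Lemma 4.5.* We use a standard character sum construction. Let $\Gamma_{ij}=\{\pm1,\dots,\pm DW_{ij}\}\subset\mathbb F_q$. The vertices are the triples $(i,z,t)\in[m]\times\mathbb F_q^2\times\mathbb F_q$. With $[z,z']=z_1z_2'-z_2z_1'$, join $(i,z,t)$ to $(j,z',t')$ when

$$t-t'+[z,z']\in\Gamma_{ij}.$$

Since $\Gamma_{ij}=\Gamma_{ji}=-\Gamma_{ij}$ and $0\notin\Gamma_{ij}$, this defines a simple graph. Each vertex of class $i$ has $2DW_{ij}q^2$ neighbours in class $j$. So the degree is $d=2Dq^2$, and $A/d$ acts as $W$ on $\mathbb R^m\otimes\mathbf 1$.

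For an additive character $\psi$ of $\mathbb F_q$, the block $A_{ij}$ sends the function $\varphi(z)\psi(t)$ to

$$\psi(t)\Big(\sum_{h\in\Gamma_{ij}}\psi(h)\Big)\sum_{z'}\psi([z,z'])\varphi(z').$$

If $\psi$ is trivial and $\varphi$ has mean zero, this vanishes. If $\psi$ is nontrivial, the matrix $(\psi([z,z']))_{z,z'}$ is $q$ times a unitary matrix. Hence $A_{ij}/d$ has norm at most $W_{ij}/q$ on functions of mean zero. It follows that $A/d$ has norm at most $\|W\|/q=1/q$ on $(\mathbb R^m\otimes\mathbf 1)^\perp$. Its eigenvalue $1$ is therefore simple, so the graph is connected.

The matrix $(\beta/n)S\otimes J$ acts as $(\beta/m)S$ on $\mathbb R^m\otimes\mathbf 1$ and vanishes on the complement. Since $1/q<\mu_k/2$, the claims about $N$, the value and the candidates follow. Finally, $\|P\otimes J/q^3\|_1=q^3\|P\|_1$, so $F$ is preserved. □

### B.3 Completeness and Universality

Let $\Phi$ be an instance of ETR-INV. We form its *switched system* as follows.

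- For each variable $z$, add a variable $\bar z$ and the range equation $2z^2-5z+2+\bar z^2=0$. This is solvable in $\bar z$ exactly when $z\in[1/2,2]$.
- Add a variable $x_1$ with $x_1^2=1$.
- Replace each constraint $\varphi=0$ of $\Phi$ by $(1+x_1)\varphi=0$, and flatten.

The switched system always has a solution with $x_1=-1$. It has one with $x_1=1$ exactly when $\Phi$ is solvable. Each auxiliary variable is obtained by $O(1)$ operations from variables that are bounded by their own equations. So these systems form a bounded family, and they satisfy the hypothesis of Lemma 5.1 for a large constant $R$.

*Proof of Theorem 4.1.* For membership in ∃ℝ, use the entries of $U$ and variables $t_{ij}\ge\pm(UU^\top)_{ij}$.

For hardness, add three variables to the switched system, with the equations

$$\zeta_1^2=\zeta_2^2=\zeta_3^2=1,\qquad 2(\zeta_1+\zeta_2+\zeta_3)=3(1+x_1).$$

Three signs cannot sum to zero, so the enlarged system is solvable exactly when $\Phi$ is. Apply Lemmas 4.2–4.5 with $b=1/4$, $\gamma=5/6$ and a prime $q=s^{O(1)}$. In polynomial time we obtain a graph and a rational $\theta$ such that $F^*\le\theta$ exactly when $\Phi$ is solvable.

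It remains to show that $F^*_{\rm cvx}=\theta$ in every case. Take a solution of the switched system with $x_1=-1$, and encode its variables as in Lemma 4.3. Let $(\zeta_1,\zeta_2,\zeta_3)$ be a uniformly random permutation of $\sqrt{3/2}\,(1,-1,0)$. If $j$ is the index of the variable $\zeta_i$, set

$$(p_{3j-2},\,p_{3j-1},\,p_{3j})=(1+\delta\zeta_i,\ 1-\delta\zeta_i,\ 1-\delta^2),$$

$$(p_{-(3j-2)},\,p_{-(3j-1)},\,p_{-3j})=\frac{(1-\delta\zeta_i,\ 1+\delta\zeta_i,\ 1)}{1-\delta^2}.$$

Since $\delta\le\sigma/40$, Lemma B.1 completes these values to a random vector $y$. Here (L1) holds, $X_j=\zeta_i$ and $X_j'=1$. So $By=0$, and $P_y$ is a candidate.

The inequalities in (4.3) hold for every outcome. Each product $y_ty_{-t}$ equals $1$ or $(1-\delta^2\zeta_i^2)/(1-\delta^2)$, and $\mathbb E\zeta_i^2=1$. Hence $\mathbb EP_y$ obeys $S$. Its image under the maps of Lemmas 4.4 and 4.5 is a convex combination of candidates that obeys the final certificate. Lemma 4.1 gives $F^*_{\rm cvx}=\theta$. □

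*Proof of Theorem 4.2.* Clear denominators and flatten the description of $V$, so that each inequality takes the form $x_j\ge0$. Add a new variable $x_1$ with $x_1^2=1$ and $x_1=1$. The solution set is the graph of a polynomial map on $V$, so it is nonempty and bounded.

By Lemmas 4.1–4.5, the optimal projections of the resulting graph are the images of the $P_{y(x)}$, as $x$ ranges over the solutions. Since $y_0=1$ and $y_{3j-2}=c_{3j-2}(1+\delta x_j)$, each $x_j$ is a rational affine function of one entry of the optimal projection. Reading off the original variables gives a continuous bijection from the compact set of minimizers onto $V$, which is a homeomorphism. □

### B.4 Hardness of the Labels

*Proof of Lemma 5.1.* Write $\approx$ for equality up to $s^{O(1)}\sqrt\varepsilon$. The quantities $n$, $1/\delta$ and $\|\Delta^{-1}\|$ are all $s^{O(1)}$. We take $c$ large enough that every error below is smaller than any required constant.

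Let $\phi_1$ be the unit vector along $v\otimes\mathbf 1$. Since $\mu_1-\mu_2\ge1/2$, the first sum in (B.1) gives $\|P\phi_1\|^2\ge1-2\varepsilon$. Choose a unit vector $g\in\operatorname{range}P$ orthogonal to $\phi_1$. It is also orthogonal to $P\phi_1$, so $P\approx\phi_1\phi_1^\top+gg^\top$. Since $P\succeq gg^\top$, the second sum gives $g^\top(\mu_2I-N)g\le\varepsilon$.

Let $O$ be the subspace of vectors $(z,-z)\otimes\mathbf 1$. On $O$, the matrix $\mu_2I-N$ acts as $\mu_2C^\top C$. On $(O\oplus\mathbb R\phi_1)^\perp$ its eigenvalues are at least $\mu_2/2$. Hence $g$ is approximately a unit vector of $O$, and

$$P\approx P_y\otimes J/q^3,\qquad By\approx0,$$

for some $y$ satisfying (4.2). In particular $\|y\|\le s^{O(1)}$. The third sum in (B.1) shows that (4.3) holds approximately.

So $p_tp_{-t}\approx1$, and after a change of sign $p_0\approx1$. Put $x_j=X_j$. Then $p_{3j-2}\approx1+\delta x_j$ and $p_{3j-1}\approx1-\delta x_j$. Multiplying the second equation of (L1) by $p_{3j-2}p_{3j-1}p_{3j}$ gives

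$$(p_{3j-2}+p_{3j-1})p_{3j}\approx2p_{3j-2}p_{3j-1},$$

so $p_{3j}\approx1-\delta^2x_j^2$. Now (L2) gives $e(x)\approx0$ for every $e$. Thus $x\in[-R,R]^\nu$ and $x_1\approx\pm1$. Round $x_1$ to this sign, so that $x\in\Omega$.

All $p_t$ with $t>0$ are at least $1/2$, so $p_{-t}\approx1/p_t$. Together with (L3), this shows that $y\approx y(x)$ on the arithmetic and switch coordinates. The slack coordinates are approximately equal by (L3), and at least $1/2$ by (4.3). Equation (4.2) then gives $y\approx y(x)$ on them as well. Hence $P\approx P(x)$. □

*Proof of Theorem 5.1.* Let $\Phi$ have $s_0$ variables and constraints in total. By adding dummy variables, we may assume that $s_0$ exceeds any fixed constant. Put $M=s_0^2$. Add to the switched system the equations

$$2h_0=1,\qquad h_{i+1}=h_i^2\quad(0\le i<M),\qquad (1-x_1)h_M=0,$$

and flatten the last one. The size is $s=O(s_0^2)$. If all residuals are at most $1/10$, induction gives $|h_i|\le3/5$. So Lemma 5.1 applies. Build the graph as in Section 5.

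The rows of a factor $U$ of $P(x)$ are positive multiples of $(1,\pm y_i(x))$, with the sign determined by the half of (4.1) to which the vertex belongs. Label each vertex by the sign of the second coordinate. By Lemma 4.3, this gives a bisection that depends only on $x_1$. Call it $\chi^+$ or $\chi^-$ accordingly. The two bisections differ exactly on the switch classes, which contain one third of the vertices.

Since $|y_i(x)|\in[\gamma,1/\gamma]$, we can fix $\gamma$ so close to one that every $P(x)$ displays its bisection with error at most $\epsilon_0/2$. The diagonal entries of $P(x)$ are at least $9/(16n)$. For large $n$, every rank-two projection within Frobenius distance $n^{-2}$ of $P(x)$ therefore displays the same bisection.

There is always a point $x^-\in\Omega$ with $x_1=-1$ that satisfies all equations but the last, whose residual is $2\cdot2^{-2^M}$. By Lemmas 4.3 and 4.5,

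$$\theta\le F^*\le F(P(x^-))\le\theta+4\cdot2^{-2^{M+1}}. \tag{B.3}$$

Suppose that $\Phi$ is solvable. Then the system has solutions, and all of them have $x_1=1$ because $h_M\ne0$. The minimizers are the corresponding $P(x)$, and they display $\chi^+$. Since $n=M^{O(1)}$, (B.3) also proves the last assertion of the theorem.

Suppose that $\Phi$ is not solvable, and let $P$ be a minimizer. By (B.3) and Lemma 5.1, there is $x\in\Omega$ such that $\|P-P(x)\|_F$ and all residuals are at most $2s^c2^{-2^M}<n^{-2}$.

Let $G$ be the sum of the squares of the range polynomials and the constraint polynomials of $\Phi$. It has degree four, at most $2s_0$ variables, and integer coefficients $O(s_0)$. It is positive on the box of radius $R$, so by Lemma A.3 its minimum there is at least $2^{-2^{O(s_0)}}$.

If $x_1=1$, then undoing the $O(1)$ flattening steps for each constraint gives $G(x)\le s^{O(1)}2^{-2^{M+1}}$. Since $M=s_0^2$, this contradicts the lower bound for large $s_0$. Hence $x_1=-1$, and $P$ displays $\chi^-$. □

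## References

[AAM22] M. Abrahamsen, A. Adamaszek, and T. Miltzow. "The art gallery problem is ∃ℝ-complete". In: *Journal of the ACM* 69.1 (2022).

[AM19] M. Abrahamsen and T. Miltzow. "Dynamic toolbox for ETRINV". arXiv:1912.08674 (2019).

[BCP22] D. Bertsimas, R. Cory-Wright, and J. Pauphilet. "Mixed-projection conic optimization: A new paradigm for modeling rank constraints". In: *Operations Research* 70.6 (2022).

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

[Che+20] S. Chen, S. Ma, A. M.-C. So, and T. Zhang. "Proximal gradient method for nonsmooth optimization over the Stiefel manifold". In: *SIAM Journal on Optimization* 30.1 (2020).

[GP05] D. Grigoriev and D. V. Pasechnik. "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets". In: *Computational Complexity* 14 (2005).

[JPT13] G. Jeronimo, D. Perrucci, and E. Tsigaridas. "On the minimum of a polynomial function on a basic closed semialgebraic set and applications". In: *SIAM Journal on Optimization* 23.1 (2013). arXiv:1112.0544.

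[LLT25] Z. Lai, L.-H. Lim, and T. Tang. "Stiefel optimization is NP-hard". arXiv:2507.02839 (2025).

[LLY24] Z. Lai, L.-H. Lim, and K. Ye. "Grassmannian optimization is NP-hard". arXiv:2406.19377 (2024).

[Lu+18] C. Lu et al. "Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis". In: *AAAI*. 2018.

[LYL16] C. Lu, S. Yan, and Z. Lin. "Convex sparse spectral clustering: Single-view to multi-view". In: *IEEE Transactions on Image Processing* 25.6 (2016).

[Maj26] A. Majumdar. "Constrained nonnegative Gram feasibility is ∃ℝ-complete". arXiv:2603.19976 (2026).

[Mnë88] N. E. Mnëv. "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties". In: *Topology and Geometry: Rohlin Seminar*. Springer, 1988.

[MPL19] "Manifold proximal linear methods for sparse spectral clustering with application to single-cell data analysis". Manuscript, June 11, 2019.

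[NJW02] A. Y. Ng, M. I. Jordan, and Y. Weiss. "On spectral clustering: Analysis and an algorithm". In: *Advances in Neural Information Processing Systems*. 2002.

[SCM24] M. Schaefer, J. Cardinal, and T. Miltzow. "The existential theory of the reals as a complexity class: A compendium". arXiv:2407.18006 (2024).

[Sho91] P. W. Shor. "Stretchability of pseudolines is NP-hard". In: *Applied Geometry and Discrete Mathematics*. AMS, 1991.

[Shu26] K. Shu. "The unbalanced Procrustes problem is NP-hard". arXiv:2612.01913 (2026).

[Tan+26] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim. "Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time". arXiv:2611.37748 (2026).

[Vu+13] V. Q. Vu, J. Cho, J. Lei, and K. Rohe. "Fantope projection and selection: A near-optimal convex relaxation of sparse PCA". In: *Advances in Neural Information Processing Systems*. 2013.

[Zhe+25] Z. Zheng, X. Yu, S. Ma, and L. Xue. "A new inexact manifold proximal linear algorithm with adaptive stopping criteria". arXiv:2508.19234 (2025).
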